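# The stochastic inverse singular value problem is NP-hard, and undecidable when the order is free

Claude

*Autonomous unpublished manuscript*

**Summary**

The stochastic inverse singular value problem asks for a row-stochastic matrix with prescribed singular values. Its numerical treatment assumes that the data are realizable. We show that this assumption is hard to check. For a given order $n$, realizability is strongly NP-hard, even up to relative error $n^{-2}$. If the singular values must lie in given intervals in given proportions, and the order is free, the problem is undecidable. Moreover, no recursively enumerable system of inequalities $\sum_i p(\sigma_i^2)\ge0$, with $p$ a rational polynomial, describes the limiting singular value distributions of stochastic matrices. The free-order results combine a new rigidity theorem for stochastic matrices with the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick.

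**KEYWORDS** graph cover, inverse singular value problem, NP-hardness, stochastic matrix, undecidability

**MOS SUBJECT CLASSIFICATION** 15A29; 15A18; 15B51; 65F18; 03D35; 68Q17

## 1 | INTRODUCTION

In an inverse singular value problem (ISVP), one seeks a matrix that has a given structure and given singular values. Ma and Bai [1] studied this problem for stochastic matrices, that is, nonnegative square matrices with unit row sums. They gave a Riemannian inexact Newton-CG method and proved its convergence under assumptions on the iterates. They take the list of singular values to be realizable, which leaves open the question of which lists are.

We consider this question in two forms. A *list* is a nonincreasing vector of nonnegative numbers, $\boldsymbol\sigma(C)$ is the list of singular values of $C$, and $\mathbf a^{[K]}$ is the list $\mathbf a$ with each entry repeated $K$ times.

**StISVP-D (given order).** *For a rational list $\boldsymbol\sigma$ of length $n$, decide whether some stochastic matrix $C$ of order $n$ has $\boldsymbol\sigma(C)=\boldsymbol\sigma$.*

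**StISVP-F (free order).** *For rational lists $\mathbf a\le\mathbf b$ of length $m$, decide whether, for some $K$, a stochastic matrix $C$ of order $mK$ has $\mathbf a^{[K]}\le\boldsymbol\sigma(C)\le\mathbf b^{[K]}$.*

Neighboring problems have simple answers. Every list is realized by a nonnegative diagonal matrix. A list is realized by a doubly stochastic matrix exactly when $\sigma_1=1$, by the construction of Soules [2]. For real matrices with a prescribed diagonal, the Sing–Thompson theorem gives linear inequalities that have the same form in every order [3, 4]. Constructions and algorithms for positive and nonnegative matrices can be found in References 5 and 6.

The closest negative results concern other objects. Borobia and Canogar [7] proved that the real nonnegative inverse eigenvalue problem is NP-hard, by a reduction from a partition problem. Hilbert's tenth problem has been used to prove undecidability for inequalities between graph densities [8, 9] and for symmetric functions [10]. Bowen, Chapman, Lubotzky, and Vidick [11, 12] showed that the sofic value of a subgroup test cannot be approximated. Reference 13 draws consequences of this for the local statistics of graphs.

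We prove that StISVP-D is strongly NP-hard and that StISVP-F is undecidable. It is also undecidable whether an inequality $\operatorname{tr}p(C^TC)\ge0$ holds for all stochastic $C$, although it involves only one matrix and one univariate polynomial. The undecidability results use the theorem of References 11 and 12, which is stated in the Appendix.

The main difficulty is that the data prescribe no entry and no zero of $C$. We show that singular values alone can force $C^TC$ to contain, approximately, a cover of any chosen graph. First, the row sums force a tight bin packing, which arranges the columns into stars. Next, a multiplicity condition links the stars by matchings. Finally, the largest singular values reproduce the spectrum of the resulting cover.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. The standard basis vectors are $\mathbf e_j$. The matrix $M_{\rm off}$ is $M$ with its diagonal set to zero.

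Section 2 states the results, proves NP-hardness, and describes the encoding of graph covers. Section 3 proves that the encoding is rigid, and Section 4 deduces undecidability. Section 5 treats a prescribed zero diagonal, and Section 6 concludes.

## 2 | MAIN RESULTS AND CONSTRUCTIONS

### 2.1 | Reformulation and statements

For a nonzero list $\boldsymbol\sigma$ of length $m$, put
$$\operatorname{Err}(C,\boldsymbol\sigma)=\frac{\|\boldsymbol\sigma(C)-\boldsymbol\sigma\|}{\|\boldsymbol\sigma\|},\qquad \operatorname{Err}_\infty(\boldsymbol\sigma)=\inf_{K\ge1}\ \min_C\ \operatorname{Err}(C,\boldsymbol\sigma^{[K]}),$$
where the minimum is over stochastic matrices of order $mK$. The first quantity is the error measure of Reference 1.

Let $\mu_{\boldsymbol\sigma}$ be the empirical distribution of the numbers $\sigma_i^2$, and let $\mu_C=\mu_{\boldsymbol\sigma(C)}$. Let $\mathcal S$ be the weak closure of $\{\mu_C: C\text{ stochastic}\}$ among probability measures on $[0,\infty)$. Direct sums show that $\mathcal S$ is convex. Call $p\in\mathbb Q[x]$ *valid* if $\sum_i p(\sigma_i(C)^2)\ge0$ for all stochastic matrices $C$ of all orders.

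**Theorem 1.** *It is NP-hard to distinguish realizable lists $\boldsymbol\sigma$ of length $n$ from lists with $\operatorname{Err}(C,\boldsymbol\sigma)>n^{-2}$ for every stochastic $C$ of order $n$. This holds for rational lists whose numerators and denominators are bounded by a polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every nonzero realizable rational list, a stochastic matrix with error at most $n^{-2}$.*

**Theorem 2.** *No algorithm performs any one of the following tasks:*

*(a) deciding StISVP-F;*

*(b) computing $\operatorname{Err}_\infty(\boldsymbol\sigma)$ within $\varepsilon$, given a nonzero rational list $\boldsymbol\sigma$ and a rational $\varepsilon>0$;*

*(c) deciding whether a given $p\in\mathbb Q[x]$ is valid.*

**Theorem 3.** *For every recursively enumerable set $\mathcal P$ of valid polynomials, there is a compactly supported probability measure $\mu\notin\mathcal S$ on $[0,\infty)$ such that $\int p\,d\mu\ge0$ for all $p\in\mathcal P$.*

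For each given $K$, the question in StISVP-F is decidable by Tarski's theorem [14]. Theorem 2(a) therefore implies that the least order of a solution has no computable bound.

Two elementary facts are used in both reductions.

**Lemma 1.** *Let the spectrum of a symmetric matrix $M$ lie in intervals $I_t\subset[0,L]$ whose mutual distances are at least $g$. Let $\Pi_t$ be the corresponding spectral projections. If $\|(M-M_{jj}I)\mathbf e_j\|\le r\le g/2$, then for some $t$,*
$$\|(I-\Pi_t)\mathbf e_j\|\le 2r/g,\qquad \operatorname{dist}(M_{jj},I_t)\le4Lr^2/g^2.$$

*Proof.* Some eigenvalue, say in $I_t$, is within $r$ of $M_{jj}$. The eigenvalues outside $I_t$ are then at distance at least $g/2$ from $M_{jj}$, which gives the first bound. Thus $M_{jj}$ is a weighted mean of eigenvalues in which those outside $I_t$ have total weight at most $4r^2/g^2$. This gives the second bound. ∎

We say that column $j$ then has *type* $t$.

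**Lemma 2.** *Let $A\ge0$ be $n\times k$ with unit row sums, where $2k\le n$, and let $\rho_1,\dots,\rho_k\in[1/\sqrt2,1]$. Some stochastic matrix of order $n$ has the singular values of $A\operatorname{Diag}(\rho_j)$, followed by $n-k$ zeros.*

*Proof.* Choose $p_j\in[0,1]$ with $p_j^2+(1-p_j)^2=\rho_j^2$. Replace column $j$ by its two multiples with factors $p_j$ and $1-p_j$, and append zero columns. The resulting matrix $C$ is stochastic, and $CC^T=A\operatorname{Diag}(\rho_j^2)A^T$. ∎

### 2.2 | The problem of given order

*Proof of Theorem 1.* An instance of 3-PARTITION consists of $k=3m$ integers $s_t\in(b/4,b/2)$ with sum $mb$. It asks whether they can be split into $m$ groups of sum $b$. This problem is strongly NP-complete [15]. Put
$$\alpha_t=\frac{s_t}b,\quad \varepsilon=\frac1{400k^2b},\quad G=\frac{3k^3}{\varepsilon},\quad c_t=tG,\quad n=m+\sum_tc_t.$$
Let $\boldsymbol\sigma$ consist of $n-k$ zeros and $k$ positive multiples $\xi_t$ of $n^{-2}$ such that
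$$c_t+\alpha_t^2-2\varepsilon\le\xi_t^2\le c_t+\alpha_t^2-\varepsilon.$$
We apply Lemma 1 with $L=(k+1)G$, $g=G/2$, and $r=m$, so that $4Lr^2/g^2\le\varepsilon$.

Suppose that a partition exists. Form an $n\times k$ matrix with $c_t$ rows $\mathbf e_t^T$ for each $t$, and one row $\sum\alpha_t\mathbf e_t^T$ for each group. Scale its columns to have squared norms
$$d_t\in[c_t+\alpha_t^2-3\varepsilon,\ c_t+\alpha_t^2].$$
The Gram matrix has off-diagonal row sums at most $1$. By Gershgorin's theorem and Lemma 1, its increasingly ordered eigenvalues satisfy $|\lambda_t(d)-d_t|\le\varepsilon$. Hence $d\mapsto(d_t-\lambda_t(d)+\xi_t^2)_t$ maps this box continuously into itself. Brouwer's theorem gives a point with $\lambda_t(d)=\xi_t^2$ for all $t$. By Lemma 2, $\boldsymbol\sigma$ is realizable.

Conversely, suppose that $\operatorname{Err}(C,\boldsymbol\sigma)\le n^{-2}$, and let $M=C^TC$. Both lists have norm at most $\sqrt n$, so
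$$|\sigma_i(C)^2-\sigma_i^2|\le2/n\le\varepsilon.$$
The entries of $M$ sum to $n$, so its off-diagonal entries sum to $n-\operatorname{tr}M\le m$. Lemma 1 assigns a type to every column. Since $n(2r/g)^2<1=\operatorname{tr}\Pi_t$, every type $t\in\{1,\dots,k\}$ occurs. Choose one column of each such type. Its squared norm is at least $c_t+\alpha_t^2-4\varepsilon$.

Order the entries of this column as $a_1\ge a_2\ge\cdots$, and set
$$y_t=\sum_ia_i-c_t,\qquad z_t=\sum_{i\le c_t}(1-a_i),\qquad x_t=a_{c_t+1}.$$
We have $a_i^2\le a_i-x_t(1-a_i)$ for $i\le c_t$, and $a_i^2\le x_ta_i$ for $i>c_t$. Summing these inequalities and using $x_t\le y_t+z_t$ gives
$$0<\alpha_t^2-4\varepsilon\le x_ty_t-z_t\le y_t^2-(1-y_t)z_t.\tag{1}$$
Thus $y_t\ge\alpha_t-16\varepsilon$. Since $\sum y_t\le m=\sum\alpha_t$, also $y_t\le\alpha_t+16k\varepsilon$. Now (1) yields $z_t<1/5$ and $x_t\ge\alpha_t-32k\varepsilon>1/5$.

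The $c_t$ largest entries of each chosen column therefore exceed $4/5$. Together they occupy $n-m$ distinct rows, and the entries $x_t$ lie in the other $m$ rows. In each of those rows, the corresponding $\alpha_t$ sum to at most $1+32k^2\varepsilon<1+1/b$. So each of the $m$ groups has $\sum s_t\le b$, and equality must hold. This partition can be read from $C$ and checked in polynomial time, which also proves the last assertion. ∎

### 2.3 | Encoding graph covers

Let $\Gamma=(V,E)$ be a finite simple graph. A *$K$-cover* of $\Gamma$ has a fiber of $K$ vertices over each $v\in V$, and a perfect matching between the fibers over $u$ and $v$ for each edge $uv$. Given edge weights $w_e$ on $\Gamma$, we write $W$ for the weighted adjacency matrix of the cover.

The *types* are the elements of $V\cup E\cup\{*\}$. Fix distinct positive integers $h_t$ with $h_v<h_e<h_*$ for all $v\in V$ and $e\in E$. Put $k_v=1$, $k_e=4$, and $k_*=|V|$. Choose positive rational *sizes* $s_e$, put $s_*=1$, and define
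$$b_v=s_*+2\sum_{e\ni v}s_e,\qquad B=\sum_vb_v=\sum_{t\notin V}k_ts_t.\tag{2}$$

Call the sizes *generic* if (2) is the only way to write each $b_v$ as a nonnegative integer combination of the $s_t$. This condition is decidable. It excludes only a locally finite family of hyperplanes, so generic sizes are dense.

For $e=uv$, define
$$x_{e,v}=\frac{s_e^2}{h_e-h_v},\qquad g_e=2(x_{e,u}+x_{e,v}),\qquad w_e=\frac{4s_e^2\sqrt{x_{e,u}x_{e,v}}}{(h_*-h_u)(h_*-h_v)(h_*-h_e)^2}.\tag{3}$$
For a large integer $G$, put $\tau=1/G$, $c_t=h_tG$, $N=\sum_tk_tc_t$, and
$$\theta_v=c_v-2\tau b_v,\qquad \theta_e=c_e+\tau^2s_e^2-\tau^3g_e,\qquad \theta_*=c_*+\tau^2.$$

**TABLE 1** Prescribed distribution of the squared singular values

| Interval | Mass times $N$ |
|---|---|
| $I_0=\{0\}$ | $N-\sum_tk_t$ |
| $I_v=\theta_v+[-\Lambda\tau^2,\Lambda\tau^2]$ | $1$ |
| $I_e^-=\theta_e+[-\Lambda\tau^4,\Lambda\tau^4]$ | $3$ |
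| $I_e^+=I_e^-+\tau^3g_e$ | $1$ |
| $I_*=\theta_*+[-\Lambda\tau^{11},\Lambda\tau^{11}]$ | $k_*$ |

The constant $\Lambda$ is fixed in Theorem 4. For a measure $\mu$, let $\nu_\mu$ be the image of $N\mu|_{I_*}$ under $\lambda\mapsto(\lambda-\theta_*)/\tau^{11}$. Let $\mathcal D_G$ be the set of probability measures that have the masses in Table 1 and satisfy
$$\int x^2\,d\nu_\mu\le2\sum_ew_e^2+\Lambda\tau.\tag{4}$$

**Theorem 4.** *From $\Gamma$, $(h_t)$, and generic sizes, one can compute integers $\Lambda$ and $G_0$ such that the intervals in Table 1 are disjoint for $G\ge G_0$, and the following hold.*

*(a) For every $G\ge G_0$ and every $K$-cover, there is a stochastic matrix $C$ of order $NK$ with $\mu_C\in\mathcal D_G$. Its squared singular values in $I_*$, rescaled as above, are within $\Lambda\tau$ of the corresponding eigenvalues of $W$.*

*(b) Suppose that $\mu_G\in\mathcal D_G\cap\mathcal S$ for infinitely many $G$. Then there are $K_G$-covers, with matrices $W_G$, such that for every polynomial $q$,*
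$$\int q\,d\nu_{\mu_G}-\frac1{K_G}\operatorname{tr}q(W_G)\longrightarrow0\qquad(G\to\infty).$$

*Proof of (a).* All implied constants in this proof are computable from the data and independent of $G$, $K$, and the cover.

For each vertex of the cover lying over $v$, create one column of type $v$, called a *hub*. Attach to it one column of type $*$ and two columns of type $e$ for every $e\ni v$. These are its *items*. Start with $c_t$ rows $\mathbf e_j^T$ for each column $j$ of type $t$. Make the following changes, each in a different row.

- For an item $j$ of type $t$ on a hub $i$, change a row $\mathbf e_i^T$ to $(1-\tau s_t)\mathbf e_i^T+\tau s_t\mathbf e_j^T$.
- For each edge of the cover over $e=uv$, take the four pairs $(j,l)$ of $e$-items with $j$ on the $u$-side and $l$ on the $v$-side. For each pair, change a row $\mathbf e_j^T$ to $(1-\omega)\mathbf e_j^T+\omega\mathbf e_l^T$, where $\omega=\tau^3\sqrt{x_{e,u}x_{e,v}}$.

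A hub now has squared norm $\theta_v+O(\tau^2)$. An $e$-item has squared norm between $\theta_e$ and $\theta_e+O(\tau^3)$, because $4\omega\le\tau^3g_e$. Scale each $e$-item so that its squared norm is exactly $\theta_e$.

Let $M$ be the Gram matrix. Its off-diagonal part has norm $O(\tau)$, so $k_tK$ of its eigenvalues lie within $O(\tau)$ of $\theta_t$. Denote the indices of type $t$ by $t$ and the other indices by $\bar t$, and put
$$Z_t(\lambda)=M_{tt}+M_{t\bar t}(\lambda I-M_{\bar t\bar t})^{-1}M_{\bar tt}.$$
The diagonal entries of $Z_*(\theta_*)$ lie between $\theta_*$ and $\theta_*+O(\tau^3)$. Scale the $*$-items so that these entries equal $\theta_*$, and update $M$. All scaling factors are $1-O(\tau^4)$, so Lemma 2 gives a stochastic matrix $C$ whose nonzero squared singular values are the eigenvalues of $M$.

By the inertia formula for Schur complements, the $i$th eigenvalue $\lambda_i$ of $M$ near $\theta_t$ is the $i$th eigenvalue of $Z_t(\lambda_i)$. Since $\|Z_t'(\lambda)\|=O(\tau^4)$ near $\theta_t$,
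$$\lambda_i-\theta_t=(1+O(\tau^4))\,\lambda_i\big(Z_t(\theta_t)-\theta_tI\big).\tag{5}$$

For $t=v$, the matrix in (5) is $O(\tau^2)$. For $t=e=uv$, it is $\tau^3\bigoplus\mathbf z\mathbf z^T+O(\tau^4)$, with one summand for each edge over $e$. Here
$$\mathbf z=(\sqrt{x_{e,u}},\sqrt{x_{e,u}},\sqrt{x_{e,v}},\sqrt{x_{e,v}})^T,\qquad\|\mathbf z\|^2=g_e.$$

For $t=*$, expand the inverse in a Neumann series about its diagonal. A walk between distinct hubs has at least three steps, and one of its steps has weight $O(\tau^3)$. Each edge over $e$ gives four walks of length three. Together they contribute $\tau^{11}w_e(1+O(\tau))$ to the corresponding entry of $Z_*(\theta_*)$. Longer walks between distinct hubs contribute $O(\tau^{13})$ to each row sum. Hence
$$Z_*(\theta_*)-\theta_*I=\tau^{11}W+O(\tau^{12}).$$
Since $\operatorname{tr}W^2=2K\sum_ew_e^2$, part (a) follows from (5) for suitable $\Lambda$ and $G_0$. ∎

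## 3 | RIGIDITY ANALYSIS

This section proves Theorem 4(b). Asymptotic notation refers to $G\to\infty$ along the given sequence, with constants independent of $K$. The word *most* means all but $o(K)$. We often use Markov's inequality in this form: if nonnegative numbers have sum $o(K)$, then most of them are uniformly $o(1)$.

### 3.1 | Reduction to a finite matrix

Let $\varphi(x)=(x/\theta_*)^G$.

**Lemma 3.** *For each $G$ in the sequence, there are an integer $K\ge G$, a number $D\ge1$, and a matrix $A\ge0$ of order $n=NK$ with row sums at most $1$, such that $M=A^TA$ has norm at most $D$. There is also a symmetric matrix $\tilde M$ with the following properties, where $\Delta=M-\tilde M$.*

*(a) The eigenvalue distribution of $\tilde M$ has the masses in Table 1. For each fixed polynomial $q$, its rescaled eigenvalues $x_i$ from $I_*$ satisfy $K^{-1}\sum q(x_i)=\int q\,d\nu_{\mu_G}+O(1/K)$.*

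*(b) $\|\psi(M)-\psi(\tilde M)\|_F\le\tau^{15}\sqrt K$ when $\psi(x)$ is $x$, $\varphi(x)$, or $(x-\theta_*)\varphi(x)^2$.*

*(c) The positive semidefinite part $\Delta_+$ of $\Delta$ has trace at most $\tau^{12}D^{-2G}K$.*

*Proof.* In this proof $G$ is fixed. Take stochastic matrices $C$ with $\mu_C\to\mu_G$. Using direct sums, we may assume that their orders are $n=NK\to\infty$. Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ be the quantiles of $\mu_G$ at the levels $1-(i-\frac12)/n$. They satisfy (a). Weak convergence gives
$$\frac1n\sum_i\min\{1,|\sigma_i(C)^2-\tilde\lambda_i|\}\to0.$$

Obtain $A$ by setting to zero the columns of $C$ whose sums exceed $D$. There are $p\le n/D$ of them. The row sums of $M$ are at most $D$. By interlacing, its eigenvalues satisfy
$$\sigma_{i+p}(C)^2\le\lambda_i\le\min\{D,\sigma_i(C)^2\},$$
where $\sigma_i(C)=0$ for $i>n$. For fixed $D$, it follows that
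$$\frac1n\sum_i(\lambda_i-\tilde\lambda_i)_+\to0,\qquad \limsup\frac1n\sum_i(\tilde\lambda_i-\lambda_i)_+\le\frac{\max I_*}{D}.$$
Consequently, for each polynomial $\psi$,
$$\limsup\frac1n\sum_i\big(\psi(\lambda_i)-\psi(\tilde\lambda_i)\big)^2\le \frac{c_\psi}D,$$
with $c_\psi$ independent of $D$. Let $\tilde M$ have the eigenvectors of $M$ and the eigenvalues $\tilde\lambda_i$. Choose $D$ large, and then choose $C$ far enough along the sequence. ∎

Let $I_e$ be the convex hull of $I_e^-\cup I_e^+$. Let $\Pi_t$ be the spectral projection of $\tilde M$ for $I_t$, so that $\operatorname{tr}\Pi_t=k_tK$ for $t\ne0$.

### 3.2 | Recovering the stars

Call an entry of $A$ *large* if it exceeds $1/2$, and *small* otherwise. For column $j$, define the following:

- $z_j$ is the sum of $1-a$ over its large entries $a$;
- $y_j$ is the sum of its small entries;
- $m_j$ is its largest small entry, called its *main entry*.

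**Lemma 4.** *For each $v\in V$ there are $K+o(K)$ columns, called hubs of type $v$. Each has one item of type $*$ and two items of type $e$ for every $e\ni v$. All these columns are distinct, and the following hold.*

*(a) Every hub or item $j$ of type $t$ satisfies*
$$\|\Delta\mathbf e_j\|\le\tau^4,\quad\|(I-\Pi_t)\mathbf e_j\|=O(\tau^2),\quad M_{jj}=c_t+O(\tau),\quad\sum_{l\ne j}M_{jl}=O(\tau).$$

*(b) An item $j$ of type $t$ on a hub $i$ satisfies $M_{jj}=\theta_t+O(\tau^3)$ and*
$$(M-\theta_tI)\mathbf e_j=\tau s_t\mathbf e_i+O(\tau^{3/2}).$$
*Both $m_j$ and $y_j$ equal $\tau s_t+O(\tau^{3/2})$. The main entry lies in a row where column $i$ has an entry $1-O(\tau)$.*

*(c) Summed over the items, $\sum z_j=O(\tau^3K)$ and $\sum(y_j-m_j)=O(\tau^2K)$.*

*Proof.* Put $\delta_j=\sum_iA_{ij}(1-A_{ij})$, and let $r=n-\sum_{i,j}A_{ij}\ge0$ be the total slack in the row sums. Then $\sum_{l\ne j}M_{jl}\le\delta_j$. By Lemma 3,
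$$r+\sum_j\delta_j=n-\operatorname{tr}M=2\tau BK+O(\tau^2K).\tag{6}$$

Call $j$ *regular* if $\delta_j\le2B\tau$ and $\|\Delta\mathbf e_j\|\le\tau^4$. Lemma 1, applied to $\tilde M$, gives each regular column a type $t$, possibly $0$, with
$$\|(I-\Pi_t)\mathbf e_j\|=O(\tau^2),\qquad\operatorname{dist}(M_{jj},I_t)=O(\tau^3).\tag{7}$$
In particular, only $O(K)$ regular columns have nonzero type.

For such a column, $z_j+y_j\le2\delta_j=O(\tau)$. So it has exactly $c_t$ large entries, and
$$\delta_j=z_j+y_j+O(\tau^2),\qquad M_{jj}=c_t-2z_j+O(\tau^2).$$
If $t=v\in V$, this gives
$$z_j=\tau b_v+O(\tau^2),\qquad\delta_j=\tau b_v+y_j+O(\tau^2).\tag{8}$$
If $t\in E\cup\{*\}$, the inequality $M_{jj}\le c_t-z_j+m_jy_j$ gives
$$z_j+y_j(y_j-m_j)\le y_j^2-\tau^2s_t^2+O(\tau^3).\tag{9}$$
In this case $y_j\ge\tau s_t-O(\tau^2)$ and $\delta_j=y_j+O(\tau^2)$.

These lower bounds for $\delta_j$ use up the whole budget (6). To make this precise, define
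$$p_j=\sum_vb_v(\Pi_v)_{jj}+\sum_{t\in E\cup\{*\}}s_t(\Pi_t)_{jj}.$$
Then $0\le p_j\le B$ and $\sum_jp_j=2BK$. We bound $\delta_j-\tau p_j$ from below in four cases.

- For a regular column of nonzero type, it is at least $-O(\tau^2)$.
- For each of the $O(K/\tau)$ regular columns of type $0$, it is at least $-O(\tau^5)$.
- If $\delta_j>2B\tau$, it is at least $\delta_j/2$.
- At most $\tau^{22}K$ columns remain, and for each of them it is at least $-B\tau$.

The negative terms thus total $O(\tau^2K)$, and (6) yields
$$r+\sum_j|\delta_j-\tau p_j|=O(\tau^2K).\tag{10}$$
So only $O(\tau K)$ columns are irregular. By (7) and the value of $\operatorname{tr}\Pi_t$, there are $k_tK+O(\tau K)$ regular columns of each nonzero type $t$.

For a regular column of type $t\in E\cup\{*\}$, put $\varepsilon_j=|y_j-\tau s_t|+\tau^2$. By (9) and (10),
$$\sum_j\varepsilon_j=O(\tau^2K),\qquad z_j=O(\tau\varepsilon_j),\qquad y_j-m_j=O(\varepsilon_j).\tag{11}$$
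Call such a column *good* if $\varepsilon_j\le\tau^{3/2}$. Only $O(\tau^{1/2}K)$ of them are not good. By (8), (10), (11), and $y_j\le2\delta_j$, the small entries of $A$ other than main entries of good columns sum to $O(\tau^{3/2}K)$.

Now let $i$ be regular of type $v$. Let $L_i$ be the sum of those main entries of good columns that lie in rows where column $i$ is large. A row has at most one large entry. Therefore $L_i\le z_i$, and
$$\sum_i(z_i-L_i)\le r+O(\tau^{3/2}K)=o(\tau K).$$
So $L_i=\tau b_v+o(\tau)$ for most $i$. Take these columns as the hubs, and the columns contributing to $L_i$ as the items of $i$.

An item of type $t$ contributes $\tau s_t+O(\tau^{3/2})$ to $L_i$. Only finitely many nonnegative integer combinations of the sizes are at most $b_v+1$. Hence, for large $G$, the sizes of the items of $i$ sum to exactly $b_v$. By genericity, their types are those in (2).

Finally, an item $j$ on the hub $i$ satisfies
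$$M_{ij}\ge(1-z_i)m_j=\tau s_t-O(\tau^{3/2}),\qquad\sum_{l\ne j}M_{jl}\le\delta_j=\tau s_t+O(\tau^{3/2}).$$
Together with (7) and (11), this proves all the assertions. ∎

### 3.3 | Recovering the matchings

A nonnegative orthogonal projection is, after a permutation, a direct sum of blocks of rank at most one (see Flor [16]). We need an approximate version of this fact. The row sums of $A$ supply the error control it requires.

**Lemma 5.** *For each $e=uv$, there is a matching of size $K+o(K)$ between the hubs of types $u$ and $v$ such that every matched pair satisfies*
$$\sum_{j,l}M_{jl}\ge(4-o(1))\,\tau^3\sqrt{x_{e,u}x_{e,v}}.\tag{12}$$
*Here $j$ runs over the two $e$-items of the first hub, and $l$ over those of the second.*

*Proof.* Write $\theta,s,g$ for $\theta_e,s_e,g_e$. For a hub $i$ of type $u$ or $v$, write $x_i$ for $x_{e,u}$ or $x_{e,v}$, respectively. Let $J$ be the set of $e$-items, so $|J|=4K+o(K)$. Let $\Pi^+$ be the spectral projection of $\tilde M$ for $I_e^+$, and put $Q=\Pi^+_{JJ}$.

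*Step 1: a formula for $Q$.* Let $R$ be the inverse of $\tilde M-\theta I$ on the range of $I-\Pi_e$, extended by zero. Then $\|R\|=O(\tau)$ and
$$\tilde M-\theta I=\tau^3g\,\Pi^++(\tilde M-\theta I)R(\tilde M-\theta I)+O(\tau^4).\tag{13}$$
By Lemma 4, the columns of $\tilde M-\theta I$ indexed by $J$ form a matrix $\tau sS+U$. Here column $j$ of $S$ is $\mathbf e_i$, where $i$ is the hub of $j$, and each column of $U$ has norm $O(\tau^{3/2})$. Lemma 4(a) also gives $s^2R\mathbf e_i=-\tau x_i\mathbf e_i+O(\tau^3)$.

Let $X$ be block diagonal, with block $x_i\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ on the two items of hub $i$. Restrict (13) to $J$ and use $\|A_1A_2\|_1\le\|A_1\|_F\|A_2\|_F$. This gives
$$\big\|\tau^3gQ-(M_{JJ}-\theta I)-\tau^3X\big\|_1=O(\tau^{7/2}K).\tag{14}$$
Equation (13) also shows that $M_{jl}=O(\tau^3)$ for distinct $j,l\in J$. So no row contains the main entries of two columns in $J$.

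*Step 2: a stronger error bound.* Split $M_{JJ}=M'+M''$. Here $M'$ is the contribution of the rows that contain a large entry or the main entry of a column in $J$. Both parts are nonnegative and positive semidefinite. By Lemma 4,
$$\|M''_{\rm off}\|_1\le2\operatorname{tr}M''\le2\sum_{j\in J}(y_j-m_j)^2=O(\tau^{7/2}K).$$

Consider the sum of the entries of $M'_{\rm off}$. A row with a large entry $a$ in $J$ contributes at most $2(1-a)$. A row with a main entry in $J$ contributes $O(\tau)$ times the sum of its other entries in $J$. By Lemma 4(c), the total is $O(\tau^3K)$.

Discard each hub that has an item whose row sum in $M'_{\rm off}$ exceeds $\tau^{3-1/8}$. This removes $o(K)$ hubs. Remove their items from $J$ and restrict all matrices accordingly. Then (14) becomes
$$Q=H_0+T,\qquad H_0=\frac{M'_{\rm off}+\operatorname{Diag}(M_{jj}-\theta)}{\tau^3g}+\frac Xg,$$
where $\|H_0\|=O(\tau^{-1/8})$ and $\|T\|_1=O(\tau^{1/2}K)$. Since $\|Q\|\le1$,
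$$\|T\|_4^4\le\|T\|^3\|T\|_1=O(\tau^{1/8}K)=o(K).\tag{15}$$

*Step 3: passing to the hubs.* By Lemma 4(a), $\sum_{j\notin J}(\Pi_e)_{jj}=o(K)$. Hence $\operatorname{tr}Q=K-o(K)$.

For a hub $i$ with items $j,j'\in J$, put $\mathbf f_i^\pm=(\mathbf e_j\pm\mathbf e_{j'})/\sqrt2$ and $q_i^\pm=(\mathbf f_i^\pm)^T\Pi^+\mathbf f_i^\pm\ge0$. Then
$$q_i^+-q_i^-=2Q_{jj'}\ge2x_i/g+2T_{jj'}.$$
Both $\sum_i(q_i^++q_i^-)$ and $\sum_i2x_i/g$ equal $K+o(K)$, while $\sum_i|T_{jj'}|\le\|T\|_1=o(K)$. It follows that
$$\sum_iq_i^-=o(K),\qquad\sum_i|q_i^+-2x_i/g|=o(K).\tag{16}$$

Let $\Phi$ have the columns $\mathbf f_i^+$, and put $Z=\Phi^T\Pi^+\Phi$. Then $0\preceq Z\preceq I$ and
$$\|Z-Z^2\|_F^2\le\operatorname{tr}(Z-Z^2)\le K-\operatorname{tr}Z=o(K).$$
Since $h_u\ne h_v$, we may name the ends of $e$ so that $\alpha=2x_{e,u}/g>1/2$. Let $D_\alpha$ be diagonal, with entry $\alpha$ on the $u$-hubs and $1-\alpha$ on the $v$-hubs. Let $H\ge0$ have zero diagonal and off-diagonal entries
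$$H_{ii'}=\frac1{2\tau^3g}\sum_{j\text{ on }i,\ l\text{ on }i'}M'_{jl}.\tag{17}$$

Compressing a matrix, or taking its diagonal, does not increase Schatten norms. So (15) and (16) show that $T'=Z-D_\alpha-H$ has $\|T'\|_4^4=o(K)$. As the dimension is $O(K)$, both $T'$ and $T'^2$ have Frobenius norm $o(\sqrt K)$. Put $\beta=\alpha(1-\alpha)$. Expanding $(Z-T')^2-(Z-T')$ gives
$$\|H^2+D_\alpha H+HD_\alpha-H-\beta I\|_F^2=o(K).\tag{18}$$

*Step 4: the matching.* The off-diagonal part of the $uu$-block in (18) is
$$(2\alpha-1)H_{uu}+(H_{uu}^2+H_{uv}H_{uv}^T)_{\rm off},$$
and all its terms are nonnegative. Thus $H_{uu}$ and $(H_{uv}H_{uv}^T)_{\rm off}$ have Frobenius norm $o(\sqrt K)$.

The diagonal of (18) gives $\sum_i|(H^2)_{ii}-\beta|=o(K)$. Summing over the $u$-hubs yields $\|H_{uv}\|_F^2=\beta K+o(K)$. Summing over the $v$-hubs then yields $\|H_{vv}\|_F^2=o(K)$.

Put $P=H_{uv}/\sqrt\beta$. Its squared row norms $r_i$ and squared column norms $\kappa_l$ therefore satisfy $\sum_i|r_i-1|+\sum_l|\kappa_l-1|=o(K)$. Since $P\ge0$,
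$$\sum_l\kappa_l\Big(\kappa_l-\max_iP_{il}^2\Big)\le\sum_l\sum_{i\ne i'}P_{il}^2P_{i'l}^2\le\|(PP^T)_{\rm off}\|_F^2=o(K).$$
So in most columns we can choose an entry equal to $1+o(1)$. A row that contains $p\ge2$ chosen entries has $r_i-1\ge p/3$. Hence most chosen entries lie in distinct rows, and they define the matching. Finally, (12) follows from (17) and $\sqrt\beta=2\sqrt{x_{e,u}x_{e,v}}/g$. ∎

### 3.4 | Recovering the spectrum of the cover

Put $Y=\tau^{-11}(\tilde M-\theta_*I)\Pi_*$. Then $\|Y\|\le\Lambda$. Since $I_*$ is the highest interval,
$$M-\theta_*I\preceq\tau^{11}Y+\Delta_+.\tag{19}$$

**Lemma 6.** *For each $e\in E$ and most matched pairs of hubs in Lemma 5, their $*$-items $j,l$ satisfy $Y_{jl}\ge w_e-o(1)$.*

*Proof.* Write $M_0=M-\theta_*I$ and $F=\varphi(M)$. The matrix $F$ is entrywise nonnegative. The function $\varphi$ is $1+O(\tau^{11})$ on $I_*$ and exponentially small in $G$ on the other intervals. Lemma 3(b) therefore gives
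$$\|F-\Pi_*\|_F^2=o(K),\qquad\|\tau^{-11}FM_0F-Y\|_F^2=o(K).$$
Hence, for most pairs, the vector $\mathbf f=F(\mathbf e_j-\mathbf e_l)$ satisfies
$$\mathbf f=\mathbf e_j-\mathbf e_l+o(1),\qquad\tau^{-11}\mathbf f^TM_0\mathbf f=Y_{jj}+Y_{ll}-2Y_{jl}+o(1).\tag{20}$$

Let $\mathcal I$ consist of the two hubs and their four $e$-items, and let $\mathcal J$ be its complement. By Lemma 4(a), $\theta_*I-M_{\mathcal{II}}$ is positive definite. Its inverse $R_{\mathcal I}$ has norm $O(\tau)$ and is given by a Neumann series with nonnegative terms. Thus the Schur complement
$$Z=(M_0)_{\mathcal{JJ}}+M_{\mathcal{JI}}R_{\mathcal I}M_{\mathcal{IJ}}$$
has nonnegative off-diagonal entries. In $Z_{jl}$, keep only the four walks that go from $j$ through its hub, one $e$-item on each side, and the other hub to $l$. By Lemma 4, (12), and (3),
$$Z_{jl}\ge\tau^{11}(w_e-o(1)).$$

Define $\mathbf h$ by $\mathbf h_{\mathcal J}=|\mathbf f_{\mathcal J}|$, taken entrywise, and $\mathbf h_{\mathcal I}=R_{\mathcal I}M_{\mathcal{IJ}}\mathbf h_{\mathcal J}$. Then $\|\mathbf h_{\mathcal I}\|=O(\tau^2)$, so $\mathbf h=\mathbf e_j+\mathbf e_l+o(1)$. The quadratic form of $Z$ is the maximum of that of $M_0$ over the coordinates in $\mathcal I$. Since $f_jf_l<0$,
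$$\mathbf h^TM_0\mathbf h=|\mathbf f_{\mathcal J}|^TZ|\mathbf f_{\mathcal J}|\ge\mathbf f_{\mathcal J}^TZ\mathbf f_{\mathcal J}+4Z_{jl}|f_jf_l|\ge\mathbf f^TM_0\mathbf f+4\tau^{11}(w_e-o(1)).\tag{21}$$

It remains to control $\Delta_+$. On $\mathcal J$ we have $0\le\mathbf h\le F(\mathbf e_j+\mathbf e_l)$. Different pairs have disjoint sets $\mathcal I$ and disjoint sets $\{j,l\}$. So the matrix whose columns are the vectors $\mathbf h$ has norm $O(\|F\|+1)=O(D^G)$. By Lemma 3(c),
$$\sum_{\text{pairs}}\mathbf h^T\Delta_+\mathbf h=O(\tau^{12}K).$$
For most pairs, (19) now gives
$$\tau^{-11}\mathbf h^TM_0\mathbf h\le Y_{jj}+Y_{ll}+2Y_{jl}+o(1).$$
Comparing this with (20) and (21) proves the lemma. ∎

*Proof of Theorem 4(b).* Retain the same number $K_G=K+o(K)$ of hubs of each type. Restrict the matchings of Lemma 5 to these hubs, and complete them arbitrarily to perfect matchings. This gives a $K_G$-cover. Place its matrix $W_G$ on the corresponding $*$-items, with zeros elsewhere.

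Lemma 6 applies to most edges of this cover, and the entries of $Y$ are bounded. Hence $\operatorname{tr}(YW_G)\ge\|W_G\|_F^2-o(K)$. By (4) and Lemma 3(a),
$$\|Y\|_F^2\le2K\sum_ew_e^2+o(K)=\|W_G\|_F^2+o(K).$$
It follows that $\|Y-W_G\|_F^2=o(K)$. Both matrices have bounded norm and rank $O(K)$. Therefore $\operatorname{tr}Y^p-\operatorname{tr}W_G^p=o(K)$ for every $p\ge1$. Lemma 3(a) now proves the assertion for $q(x)=x^p$. For $q=1$, both terms in the assertion equal $|V|$. ∎

## 4 | UNDECIDABILITY

For a graph $\Gamma$ with edge weights $w$ and a polynomial $q$, define
$$\Theta(\Gamma,w,q)=\sup\frac1K\operatorname{tr}q(W),$$
where the supremum is over all $K$ and all $K$-covers. The next lemma is derived from References 11 and 12 in the Appendix.

**Lemma 7.** *No algorithm approximates $\Theta(\Gamma,w,q)$ to a requested accuracy, given $\Gamma$, positive rational weights $w$, and $q\in\mathbb Q[x]$.*

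A *moment set* is specified by finitely many disjoint compact intervals in $[0,\infty)$ with rational endpoints, and finitely many functions $f$ that are rational polynomials on each interval. It consists of the probability measures on the union of the intervals with $\int f\,d\mu\ge0$ for each $f$. Moment sets are weakly compact, and each $\mathcal D_G$ is one.

By Richter's theorem [17], the integrals of $l$ integrable functions against a probability measure are also attained by a probability measure on the same set with at most $l+1$ atoms. So Tarski's theorem decides whether a moment set is empty.

**Lemma 8.** *There is no algorithm that, given a moment set $\mathcal D$, halts whenever $\mathcal D\cap\mathcal S=\emptyset$ and runs forever whenever $\mu_C\in\mathcal D$ for some stochastic $C$.*

*Proof.* Suppose that there is one. Fix $\Gamma$, generic sizes, $q\in\mathbb Q[x]$, and a rational number $r$. Compute an integer $\Lambda_q$ such that the matrices in Theorem 4(a) satisfy
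$$\Big|\int q\,d\nu_{\mu_C}-K^{-1}\operatorname{tr}q(W)\Big|\le\Lambda_q\tau.$$
Run the algorithm in parallel on the moment sets
$$\Big\{\mu\in\mathcal D_G:\int q\,d\nu_\mu\ge r-\Lambda_q\tau\Big\},\qquad G\ge G_0.$$
If $\Theta>r$, no run halts, by Theorem 4(a). If $\Theta<r$, some run halts, by Theorem 4(b).

By varying $r$, we can thus enumerate upper bounds converging to $\Theta$. Enumerating covers gives lower bounds converging to $\Theta$. So $\Theta$ can be approximated for the weights (3).

Each $w_e$ is a fixed positive multiple of $s_e^4$, and generic sizes are dense and recognizable. On bounded sets, $\Theta$ is Lipschitz in $w$ with a computable constant. So $\Theta$ can be approximated for all positive rational weights, contrary to Lemma 7. ∎

*Proof of Theorem 3.* Suppose that the conclusion fails for $\mathcal P$. Given a moment set $\mathcal D$, enumerate $\mathcal P$ and add the constraints $\int p\,d\mu\ge0$ one at a time. Halt when the set becomes empty. By compactness, this happens whenever $\mathcal D\cap\mathcal S=\emptyset$. It never happens if some $\mu_C$ lies in $\mathcal D$. This contradicts Lemma 8. ∎

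*Proof of Theorem 2.* We begin with (c). Let $\mu\notin\mathcal S$ have compact support. Since $\mathcal S$ is closed and convex, there is a bounded continuous function $f$ whose integral is nonnegative on $\mathcal S$ and negative at $\mu$. Some rational polynomial $p$ satisfies $p\ge f$ on $[0,\infty)$ and is as close to $f$ as we wish on the support of $\mu$. To obtain it, approximate $f$ from above on a larger interval $[0,L+2]$, where $\operatorname{supp}\mu\subset[0,L]$, and add a high power of $x/(L+1)$. Such a $p$ is valid and has $\int p\,d\mu<0$. By Theorem 3, the set of all valid polynomials is therefore not recursively enumerable. This proves (c).

For (a) and (b), let $d(\mu,\mu')$ be the quadratic Wasserstein distance between the images of $\mu$ and $\mu'$ under the square root. For two lists of length $m$,
$$d(\mu_{\boldsymbol\sigma},\mu_{\boldsymbol\sigma'})=\|\boldsymbol\sigma-\boldsymbol\sigma'\|/\sqrt m.$$
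Let $\mathcal D$ be a moment set supported in $[0,L^2]$, where $L$ is a positive integer. We claim that an algorithm for (a) or (b) gives a test, for nonzero rational lists $\boldsymbol\sigma$ and rational $\rho>0$, with two properties.

- It answers "near" if $d(\mu_{\boldsymbol\sigma},\mu_C)\le\rho$ for some stochastic $C$ with $\|C\|\le L$.
- It answers "far" if $d(\mu_{\boldsymbol\sigma},\mu_C)>3\rho$ for every stochastic $C$.

For (b), this follows from $\inf_Cd(\mu_{\boldsymbol\sigma},\mu_C)=\operatorname{Err}_\infty(\boldsymbol\sigma)\|\boldsymbol\sigma\|/\sqrt m$.

For (a), take an integer $l\ge(L+1)^2/\rho^2$. For each sequence $L\ge z_0\ge\dots\ge z_l\ge0$ of multiples of $1/l$, solve StISVP-F with $a_i=z_i$ and $b_i=z_{i-1}+1/l$. If $\|C\|\le L$, the direct sum of $l$ copies of $C$ solves one of these instances. Every solution is within distance $\rho$ of $\mu_{\mathbf a}$, because $\sum_i(b_i-a_i)\le L+1$. Answer "near" exactly when some solvable instance has $d(\mu_{\boldsymbol\sigma},\mu_{\mathbf a})\le2\rho$. This proves the claim.

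Given $\rho$, divide $[0,L]$ into cells of length at most $\rho/2$. Apply Richter's theorem to the constraints of $\mathcal D$ and the masses of these cells. It shows that every member of $\mathcal D$ is within $\rho/2$ of a member with at most $l_\rho$ atoms, where $l_\rho$ is computable.

Take finitely many nonzero rational lists that form a $\rho/2$-net for the probability measures on $[0,L^2]$. Using Tarski's theorem, keep those within $\rho/2$ of a member of $\mathcal D$ with at most $l_\rho$ atoms. Do this for $\rho=1,1/2,1/3,\dots$, and halt when the test answers "far" for every kept list.

If some $\mu_C$ lies in $\mathcal D$, a kept list is always near, so the procedure never halts. If $\mathcal D\cap\mathcal S=\emptyset$, compactness shows that $\mathcal D$ has positive distance from the set of all $\mu_C$. The procedure then halts once $4\rho$ is below that distance. This contradicts Lemma 8. ∎

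## 5 | EXTENSION

Reference 1 also considers prescribed entries, and in particular a prescribed diagonal. For general real matrices, that case is settled by the Sing–Thompson theorem. For stochastic matrices, it is hard even when the prescribed diagonal is zero.

**Corollary 1.** *Theorems 1–3 remain true when all stochastic matrices are required to have zero diagonal.*

*Proof.* The matrix $\left(\begin{smallmatrix}0&C\\C&0\end{smallmatrix}\right)$ is stochastic, has zero diagonal, and has singular values $\boldsymbol\sigma(C)^{[2]}$. This gives Theorems 2 and 3. The realization in Section 2.2 has at most $2k$ nonzero columns, and each of them has at least $G\ge2k$ zero entries. A row permutation therefore makes its diagonal zero, which gives Theorem 1. ∎

## 6 | CONCLUDING REMARKS

Realizability of singular values by a stochastic matrix is strongly NP-hard when the order is given. Its interval version is undecidable when the order is free. Unless $\mathrm P=\mathrm{NP}$, no choice of initial guess, forcing term, or preconditioner can give a solver a polynomial running time on all realizable data.

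These are worst-case results, and they are consistent with the good performance on random data reported in Reference 1. Our instances have many zero or nearly zero singular values, and their largest singular value grows with the instance. We do not know whether undecidability persists when $\sigma_1$ is bounded by an absolute constant, or whether StISVP-D belongs to NP.

## APPENDIX

We first state the cited result. Let $\mathcal K$ be a finite set of words in a finitely generated free group, and suppose that the group acts on a nonempty finite set $\Omega$. For $\alpha\subset\mathcal K$, let $\Omega_\alpha$ be the set of points fixed by the words in $\alpha$ and by no other word in $\mathcal K$. For a subset of $\Omega$, write $|\cdot|$ for its proportion.

**Theorem 5** (Bowen, Chapman, Lubotzky, and Vidick [11, Section 7], with [12, Theorem 1.1]). *There is no algorithm that, given $\mathcal K$, rational numbers $p_\alpha\in[0,1]$, and a rational $\varepsilon>0$, computes within $\varepsilon$ the supremum over finite actions*
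$$\operatorname{val}=\sup\sum_{\alpha\subset\mathcal K}p_\alpha|\Omega_\alpha|.$$

In their terminology, the sofic value of a subgroup test has this form. The set $\mathcal K$ contains the words queried by the test, and $p_\alpha$ is the probability that the pattern $\alpha$ is accepted.

*Proof of Lemma 7.*

*Step 1: reduction to single words.* Let $\operatorname{fix}(\omega)$ be the proportion of points fixed by $\omega$, and put $\operatorname{mov}=1-\operatorname{fix}$. The number
$$\chi(\omega,\omega')=\operatorname{mov}(\omega)+\operatorname{mov}(\omega')-\operatorname{mov}(\omega\omega')$$
is at least the proportion of points moved by both words. It vanishes if there are no such points.

Add free generators $z_\alpha$ for $\alpha\subset\mathcal K$ and $y_\omega$ for $\omega\in\mathcal K$. Every finite action of the larger group satisfies
$$|\Omega_\alpha|\ge\operatorname{mov}(z_\alpha)-\sum_{\omega\in\alpha}\chi(z_\alpha,\omega)-\sum_{\omega\in\mathcal K\setminus\alpha}\big(\chi(z_\alpha,y_\omega)+\operatorname{fix}(\omega y_\omega)\big).\tag{A1}$$
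Indeed, take a point outside $\Omega_\alpha$ that is moved by $z_\alpha$. Either some $\omega\in\alpha$ moves it, or some $\omega\notin\alpha$ fixes it. In the second case, it is moved by $y_\omega$ or fixed by $\omega y_\omega$.

Conversely, take any finite action of the original group, and let the group act on the first coordinate of $\Omega\times\{0,1\}$. Let $z_\alpha$ flip the second coordinate exactly over $\Omega_\alpha$. Let $y_\omega$ flip it exactly over the fixed points of $\omega$. Then equality holds in (A1) for every $\alpha$. Since $p_\alpha\ge0$, we can compute words $\omega_1,\dots,\omega_m$ and rational numbers $a_i$ such that
$$\operatorname{val}=a_0+\sup\sum_{i=1}^ma_i\operatorname{fix}(\omega_i),\tag{A2}$$
where the supremum is over finite actions of the larger free group.

*Step 2: the graph.* Let $\Gamma_0$ consist of one 4-cycle for each generator, with all these cycles sharing one vertex $o$. By path lifting, covers of $\Gamma_0$ correspond to finite actions on the fiber over $o$.

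Represent $\omega_i$ by a closed walk $o=v_0,v_1,\dots,v_{\ell_i}=o$, in which consecutive vertices may coincide. By inserting repetitions, arrange that the lengths are odd and that $5\le\ell_1<\dots<\ell_m<3\ell_1$. For each $i$, add a new cycle $\gamma_i=(u_0,\dots,u_{\ell_i-1})$, and join each $u_l$ to $v_l$ and $v_{l+1}$. Call the resulting simple graph $\Gamma$.

For a cycle $\gamma$ and a cover of $\Gamma$, let $\operatorname{fix}(\gamma)$ be the proportion of lifts of $\gamma$ that close. Replacing two sides of a triangle $T$ by the third, or conversely, changes the permutation of a walk on a proportion $1-\operatorname{fix}(T)$ of the fiber. Pushing $\gamma_i$ across its strip of triangles therefore gives
$$|\operatorname{fix}(\gamma_i)-\operatorname{fix}(\omega_i)|\le\sum_T(1-\operatorname{fix}(T)),\tag{A3}$$
where $T$ runs over all triangles of $\Gamma$.

The map that fixes $\Gamma_0$ and sends $u_l$ to $v_l$ takes adjacent vertices to adjacent or equal vertices. Since $\Gamma_0$ has no triangles, it takes every triangle into an edge. By pulling back along this map, every cover of $\Gamma_0$ extends to a cover of $\Gamma$ with $\operatorname{fix}(T)=1$ for all $T$.

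*Step 3: the polynomial.* Let $W_0$ be the matrix of a cover when the edges of the $\gamma_i$ have weight $1$ and all other edges have weight $0$. A closed walk of odd length $\ell_i<3\ell_j$ in $\gamma_j$ winds around it exactly once. Thus
$$K^{-1}\operatorname{tr}W_0^{\ell_i}=\sum_{j\le i}n_{ij}\operatorname{fix}(\gamma_j),$$
with computable integers $n_{ij}$ and $n_{ii}=2\ell_i$. Solving this triangular system gives $q_0\in\mathbb Q[x]$ such that every cover satisfies
$$K^{-1}\operatorname{tr}q_0(W_0)=\sum_{i\ge1}a_i\operatorname{fix}(\gamma_i).$$

Now replace the zero weights by a rational $\eta\in(0,1)$. Put $P=\eta^{-3}\sum_{i\ge1}|a_i|$ and $q=q_0+Px^3$. Let $w(T)\ge\eta^3$ be the product of the weights on a triangle $T$. Then $K^{-1}\operatorname{tr}W^3=6\sum_Tw(T)\operatorname{fix}(T)$, and so
$$\frac{\operatorname{tr}q(W)}K-6P\sum_Tw(T)=\sum_{i\ge1}a_i\operatorname{fix}(\gamma_i)-6P\sum_Tw(T)(1-\operatorname{fix}(T))+O(\eta).$$
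The implied constant is computable from $\Gamma$ and $q_0$.

By (A3), the right side is at most $\sum_{i\ge1}a_i\operatorname{fix}(\omega_i)+O(\eta)$. For the pulled-back covers, equality holds up to $O(\eta)$. By (A2),
$$\operatorname{val}=a_0+\Theta(\Gamma,w,q)-6P\sum_Tw(T)+O(\eta).$$
An algorithm approximating $\Theta$ would therefore contradict Theorem 5. ∎
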